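\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Demand Estimation Requires Prediction: A Converse for the Machine Learning Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The NAME estimator of Doudchenko and Drynkin predicts individual choices in every market and then inverts the predictions. We ask whether the average price coefficient can be estimated from samples that are far too small for prediction. We consider logit demand in which unobserved quality depends on consumer characteristics, and the choice probabilities lie in an arbitrary convex class that contains the constants. Suppose that some estimator is uniformly consistent with $N$ consumers in each of polynomially many markets. We show that, for every $\gamma>0$, choices can then be predicted consistently from $N^{1+\gamma}$ consumers in one market. NAME is therefore consistent at that sample size. We also find how much predictive accuracy is implied. Among the models in which the coefficient can be estimated at the oracle rate, the worst prediction error from $N^\nu$ consumers is of order one for $\nu<1$, of order $1/\log N$ for $1<\nu<2$, and polynomially small for $\nu>2$.
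\end{abstract}

\section{Introduction}

A demand model is usually estimated in order to learn a few numbers, such as the sensitivity of consumers to price. With individual level data these numbers can be embedded in a very flexible model. Doudchenko and Drynkin (2020), henceforth DD, let the unobserved quality of each product be a market-specific function of the consumer's characteristics. Their estimator, NAME, first learns the choice probabilities as functions of these characteristics. It then inverts the predicted probabilities and applies the instruments. DD show that consistent predictions lead to consistent structural estimates.

The first step is demanding, because a new function has to be learned in every market. It also looks wasteful. A researcher who wants the average price coefficient needs a single number, averaged over consumers and over markets. Such numbers can be much easier to estimate than the underlying functions. For example, the variance explained by $p$ independent regressors can be estimated from about $\sqrt p$ observations, while prediction takes about $p$. Is there a demand model in which the price coefficient can be estimated with far fewer consumers than prediction requires?

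We show that there is none, as long as the class of choice probabilities is convex and contains the constants. Suppose that any method estimates the coefficient with error $\eta$ from $M$ markets with $N$ consumers each. Then the choice probabilities can be learned from $n$ consumers in a single market with mean squared error at most
\[
C_\gamma\left[\frac1{\log(1/\eta)}+\frac{N(MN)^\gamma}{n}\right],
\]
where $\gamma>0$ is arbitrary. The constant does not depend on the class, on the number of characteristics, or on their distribution. Consequently, when $M$ is polynomial in $N$, no estimator achieves consistency with polynomially fewer consumers per market than NAME.

The logarithm cannot be improved. It has the right order for every $n=N^\nu$ with $1<\nu<2$, and it is replaced by a power of $\eta$ when $\nu>2$. Estimating the coefficient is thus almost as hard as predicting consistently, although it can be much easier than predicting at a polynomial rate.

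\section{Related Literature}

The model extends Berry (1994) and is related to Berry, Levinsohn, and Pakes (2004). Berry, Linton, and Pakes (2004) and Freyberger (2015) study how errors in the shares pass through the inversion. Berry and Haile (2024) and Grigorian (2026) treat identification and consistent estimation with micro data when each product and market has a scalar demand shock. These papers, like DD and Chernozhukov et al.\ (2018), give sufficient conditions. We give a necessary one.

Lower bounds for integral functionals are mostly derived for particular classes, as in Bickel and Ritov (1988) and Birg\'e and Massart (1995). Balakrishnan, Kennedy, and Wasserman (2023) take the class to be a whole neighborhood of a pilot estimate. Kennedy (2022) lists minimax rates for non-H\"older nuisance classes among the open problems. For certain classes, functionals are known to be nearly as hard to estimate as the whole function; see Lepski, Nemirovski, and Spokoiny (1999), Valiant and Valiant (2011), and Wu and Yang (2016). Those proofs match moments separately in many independent cells. A general convex class has no such cells.

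The closest results for general classes compare learning with testing. Vadhan (2017) and Kothari and Livni (2018) turn refutation algorithms into learning algorithms at a polynomial cost. Following Gerber and Polyanskiy (2024), Jia and Polyanskiy (2025) show that testing takes at least the square root of the sample size for estimation, up to logarithms, in orthosymmetric convex Gaussian models. For testing the square root cannot be avoided. Our Theorem~\ref{thm:2} is a bound of this quadratic type. To our knowledge, Theorem~\ref{thm:1} is the first nearly linear relation between estimating a scalar functional and learning that holds for general convex classes.

The proofs borrow several ideas. Lemma~\ref{lem:prior} is a strong data processing inequality in the sense of Ahlswede and G\'acs (1976). It rests on the link between such inequalities and differences of entropies in Anantharam et al.\ (2013). Obtaining a concentrated measure at a small cost in entropy is in the spirit of Austin (2018). Lemma~\ref{lem:stein} is a cumulant expansion (Barbour, 1986) whose remainder is bounded by repeated use of a Poincar\'e inequality, as in Fathi (2021). Lemma~\ref{lem:gap} quantifies a special case of the theorem of Marcinkiewicz (1939) on identically distributed linear forms. The estimators in Theorem~\ref{thm:3} combine polynomial approximation with unbiased moment estimates, as in Wu and Yang (2016) and Kong and Valiant (2018).

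\section{Model}

There are $M$ independent and identically distributed markets. Each has $J$ products, an outside good, and $N$ sampled consumers. Conditional on the market, consumers are independent and their characteristics $Z_{im}$ have a distribution $F$ on an arbitrary space $\mathcal Z$. Utilities are
\[
u_{ijm}=X_{jm}\theta(Z_{im})+\xi_{jm}(Z_{im})+\varepsilon_{ijm},\qquad u_{i0m}=\varepsilon_{i0m},
\]
with independent Gumbel errors. The researcher observes $Z_{im}$, the choices $d_{im}$, the matrix $X_m$ with rows $X_{jm}$, and a matrix of instruments $W_m$ of the same size. We assume that $X_m$ and $W_m$ are bounded, that $\Gamma=E[W_m^TX_m]$ is invertible, and that
\[
E[W_m^T\xi_m(z)]=0\quad\text{for every }z.
\]

Let $s_{jm}(z)$ be the choice probabilities and let $\delta_{jm}=\log s_{jm}-\log s_{0m}$. Then $\theta(z)=\Gamma^{-1}E[W_m^T\delta_m(z)]$. We think of the first column of $X_m$ as price. The target is the average coefficient
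\begin{equation}\label{eq:alpha}
\alpha=\int\theta_1\,dF=E\Big[\lambda_m^T\int\delta_m\,dF\Big],
\end{equation}
where $\lambda_m^T$ is the first row of $\Gamma^{-1}W_m^T$. An estimator of the function $\theta$ in $L^1(F)$ gives an estimator of $\alpha$, so our necessary conditions apply to it as well.

Prior knowledge takes the form $s_{jm}\in\cS$ for $j=1,\dots,J$. Fix $0<a<b<1/J$.

\begin{definition}
A design $(F,\cS)$ is admissible if $\cS$ is a convex set of measurable functions from $\mathcal Z$ to $[a,b]$ that contains the constants $a$ and $b$.
\end{definition}

Including the constants means that the model nests demand without observed heterogeneity. After adding an intercept and restricting the range, the definition covers smoothness classes, balls in kernel spaces, linear sieves, and convex hulls of trees or neurons. It also covers shape restrictions such as monotonicity.

We fix the law of $(X_m,W_m)$ and impose no further restriction on $\theta$ or $\xi$. Any conditional law of $(s_{1m},\dots,s_{Jm})\in\cS^J$ given $(X_m,W_m)$ is then a valid data generating process (DGP). To see this, define $\theta$ by the formula above and put $\xi_m=\delta_m-X_m\theta$. The \emph{structural error} is
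\[
\cE(M,N)=\inf_{\hat\alpha}\ \sup_{\mathrm{DGP}}\ \big(E(\hat\alpha-\alpha)^2\big)^{1/2}.
\]
Estimators may use $F$, $\cS$, and the law of $(X_m,W_m)$. This only strengthens the necessary conditions.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(F)$, or of $L^2(F^r)$ for functions of $r$ arguments. Let $P_g^n$ be the law of $n$ independent pairs $(Z_i,Y_i)$ with $Z_i\sim F$ and $Y_i\mid Z_i\sim\mathrm{Bernoulli}(g(Z_i))$. These are the purchases of one product in one market. The \emph{prediction error} is
\[
R(n)=\inf_{\hat g}\ \sup_{g\in\cS}\ E_{P_g^n}\|\hat g-g\|^2 .
\]

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on $J,a,b$, the law of $(X_m,W_m)$, and any parameter shown as a subscript. They never depend on the design or on $M,N,n$. In asymptotic statements the design may therefore change with $N$.

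\section{Estimation}

For the target $\alpha$, NAME takes the following form.
\begin{enumerate}
\item In each market, compute predictions $\hat s_{1m},\dots,\hat s_{Jm}$ and truncate them to $[a,b]$.
\item Put $\hat s_{0m}=1-\sum_j\hat s_{jm}$ and $\hat\delta_{jm}=\log\hat s_{jm}-\log\hat s_{0m}$.
\item Report $\hat\alpha=M^{-1}\sum_m\lambda_m^T\int\hat\delta_m\,dF$.
\end{enumerate}
Replacing $\Gamma$ by its sample analog does not affect consistency.

Call a set $\epsilon$-separated if its elements are at distance at least $\epsilon$ from each other. Let $D(\epsilon)\in[0,\infty]$ be the base-two logarithm of the largest size of an $\epsilon$-separated subset of $\cS$. The following facts are standard.

\begin{lemma}\label{lem:std}
(i) $R(n)\le2\epsilon^2+12D(\epsilon)/n$ for every $\epsilon>0$. (ii) With a suitable prediction method, NAME has root-mean-square error at most $C\big(R(N)^{1/2}+M^{-1/2}\big)$.
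\end{lemma}

\begin{proof}
(i) Let $\hat g$ be the least squares fit over a largest $\epsilon$-separated set $\cP$, which is also an $\epsilon$-net. For $f\in\cP$ put $U_{fi}=(Y_i-f(Z_i))^2-(Y_i-g(Z_i))^2$. Then $|U_{fi}|\le1$, $EU_{fi}=\|f-g\|^2$, and $EU_{fi}^2\le4\|f-g\|^2$. Hence $Ee^{-U_{fi}/8}\le e^{-\|f-g\|^2/16}$, and Jensen's inequality gives
\[
E\max_{f\in\cP}\Big[\frac n{16}\|f-g\|^2-\frac18\sum_iU_{fi}\Big]\le\log|\cP|.
\]
Take $f=\hat g$ and use $E\sum_iU_{\hat gi}\le n\epsilon^2$. Part (ii) follows from \eqref{eq:alpha}, because the inversion is bounded and Lipschitz on $[a,b]^J$.
\end{proof}

\section{Consistency}

Our main result goes in the opposite direction. It says that an accurate estimate of $\alpha$, however it is obtained, is possible only in a model where choices can be predicted.

\begin{theorem}\label{thm:1}
Let $\gamma>0$ and $0<\eta\le1/2$. If the design is admissible and $\cE(M,N)\le\eta$, then for every $n$
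\[
R(n)\le C_\gamma\left[\frac1{\log(1/\eta)}+\frac{N(MN)^\gamma}n\right].
\]
\end{theorem}

\noindent See Appendix~\ref{app:1} for the proof. The theorem yields a converse to the consistency result of DD.

\begin{corollary}\label{cor:1}
Consider a sequence of admissible designs with $N\to\infty$, $M\to\infty$, and $M\le N^A$ for a fixed $A$. Suppose that some estimator of $\alpha$ is uniformly consistent with $N$ consumers per market. Then, for every $\gamma>0$, $R(\lceil N^{1+\gamma}\rceil)\to0$ and NAME is uniformly consistent with $\lceil N^{1+\gamma}\rceil$ consumers per market.
\end{corollary}

\begin{proof}
Since $\alpha$ is bounded, truncating the estimator gives $\cE(M,N)\to0$. Apply Theorem~\ref{thm:1} with $\gamma/(2+2A)$ in place of $\gamma$, and then Lemma~\ref{lem:std}(ii).
\end{proof}

The idea of the proof is as follows. Suppose that prediction is hard, so that $\cS$ contains many well separated functions. Let each market draw a few of them independently and mix them with fixed weights, like a firm that splits its audience at random among several advertising campaigns. We compare two vectors of weights that have the same sums of squares, cubes, and so on up to order $k$. The resulting random choice probabilities have the same first $k$ moments.

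For an arbitrary distribution of the draws this is not enough, since the data might still reveal a global feature of each draw, such as its norm. We choose the distribution that maximizes its entropy minus a multiple of the information that a sample carries about the draw. This distribution satisfies a Poincar\'e inequality, which rules out such features and makes the two DGPs almost indistinguishable. Their price coefficients nevertheless differ, because a bounded random variable cannot be Gaussian. A bounded variable with variance $\epsilon^2$ can come within $e^{-c/\epsilon^2}$ of a Gaussian one, and this is the source of the logarithm.

\section{Rates of prediction}

\subsection{Quadratic sample sizes}

With somewhat more than $N^2$ consumers, the logarithm improves to a power.

\begin{theorem}\label{thm:2}
Let $q\ge1$ be an integer and $\eta>0$. If the design is admissible and $\cE(M,N)\le\eta$, then for every $n$
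\[
R(n)\le C_q\left[\eta^{1/q}+\frac{N^2M^{2/q}}n\right].
\]
\end{theorem}

\noindent See Appendix~\ref{app:2} for the proof.

\subsection{Sharpness}

Two designs show that neither the sample size nor the logarithm in Theorem~\ref{thm:1} can be improved. The first is bunching. The second is an approximately linear probability model.

\begin{theorem}\label{thm:3}
\begin{enumerate}[label=(\roman*)]
\item Let $Z$ be uniform on $p\ge2$ cells and let $\cS$ contain all functions with values in $[a,b]$. Then $R(n)\ge c$ for $n\le p$. If $M\ge2$ and $p\le cN/\log M$, then $\cE(M,N)\le CM^{-1/2}$. If $N\to\infty$, $p\le N^{1+o(1)}$, and $M\ge N^A$ for a fixed $A>0$, then $\cE(M,N)\to0$.
\item Let $0<\eta\le1/2$ and $1\le p\le cN^2/\log^3(1/\eta)$. There is an admissible design with $p$ binary characteristics such that
\[
\cE(M,N)\le C(\eta+M^{-1/2})\quad\text{and}\quad R(n)\ge\frac c{\log(1/\eta)}\ \text{ for }n\le p.
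\]
\end{enumerate}
\end{theorem}

\noindent See Appendix~\ref{app:3} for the proof. By part (i), the fixed $\gamma$ in Corollary~\ref{cor:1} cannot be replaced by any prescribed sequence that tends to zero.

\subsection{The oracle rate}

An oracle that knows the choice probabilities estimates $\alpha$ at the rate $M^{-1/2}$. The three theorems describe what it takes to match this rate.

\begin{corollary}
Fix $A>0$, $\nu>0$, and a sufficiently large constant $C_0$, and let $M=\lceil N^A\rceil$. Let $R_N^*(\nu)$ be the supremum of $R(\lceil N^\nu\rceil)$ over all admissible designs with $\cE(M,N)\le C_0M^{-1/2}$. As $N\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item $R_N^*(\nu)\asymp1$ if $\nu<1$;
\item $R_N^*(\nu)\asymp1/\log N$ if $1<\nu<2$;
\item $R_N^*(\nu)=O(N^{-c_{A,\nu}})$ if $\nu>2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:3}, with $\eta=M^{-1/2}$ in its second part. For the upper bounds use, respectively, $R\le1$, Theorem~\ref{thm:1} with $\gamma<(\nu-1)/(1+A)$, and Theorem~\ref{thm:2} with $q>2A/(\nu-2)$.
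\end{proof}

\section{Generalizations and extensions}

\subsection{Sparse design}

In the sparse design of DD, all markets depend on the same unknown set $U$ of $p_0$ out of $p$ characteristics. This model is not convex, but suppose that it is admissible for each fixed $U$. An estimator with error $\eta$ in the sparse model has error at most $\eta$ in every submodel. The proofs of Theorems~\ref{thm:1} and~\ref{thm:2} then bound $D(\epsilon)$ for every submodel. Applying the proof of Lemma~\ref{lem:std}(i) to the union of the nets shows that both theorems hold with the additional term $Cp_0\log(p)/n$.

Some assumption like convexity is needed. Take $J=1$, $a+b=1$, and a nonatomic $F$. Let $\cS$ consist of the constants and of all functions that take each of the values $a$ and $b$ with probability one half. Prediction is impossible at any sample size. Yet $\int\delta_m\,dF$ always equals the log odds of the aggregate share, so $\alpha$ can be estimated consistently.

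\subsection{A single sample}

Suppose that the average log odds $\int\log(g/(1-g))\,dF$ of a binary regression can be estimated from one sample of size $N$, with error tending to zero uniformly over an admissible class. Take $J=1$, $X_m=W_m=1$, and $M=N$. Averaging the truncated estimates over markets gives a uniformly consistent estimator of $\alpha$. By Corollary~\ref{cor:1}, the whole regression function can then be learned from $N^{1+\gamma}$ observations.

\section{Conclusion}

When unobserved quality varies with consumer characteristics, the ability to predict choices is necessary for estimating the average price coefficient. For every admissible design and polynomially many markets, NAME achieves consistency with nearly the smallest possible number of consumers per market. Other estimators can still improve substantially on its rate of convergence.

The results have limits. We use the logit inversion and leave $\theta(\cdot)$ unrestricted, so random coefficients and parametric restrictions on $\theta(\cdot)$ are not covered. Convexity is imposed on the choice probabilities rather than on the utility index. The predictor in Lemma~\ref{lem:std} need not be computationally efficient. Finally, we have not determined the order of $R_N^*(\nu)$ at $\nu=1$ and $\nu=2$, or its exact exponent for $\nu>2$.

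\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Ahlswede, R. and P. G\'acs (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability} 4.
\item Anantharam, V., A. Gohari, S. Kamath, and C. Nair (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.
\item Austin, T. (2018). Measure concentration and the weak Pinsker property. \emph{Publications Math\'ematiques de l'IH\'ES} 128.
\item Balakrishnan, S., E. Kennedy, and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Barbour, A. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. \emph{Probability Theory and Related Fields} 72.
\item Berry, S. (1994). Estimating discrete-choice models of product differentiation. \emph{RAND Journal of Economics} 25.
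\item Berry, S. and P. Haile (2024). Nonparametric identification of differentiated products demand using micro data. \emph{Econometrica} 92.
\item Berry, S., J. Levinsohn, and A. Pakes (2004). Differentiated products demand systems from a combination of micro and macro data: The new car market. \emph{Journal of Political Economy} 112.
\item Berry, S., O. Linton, and A. Pakes (2004). Limit theorems for estimating the parameters of differentiated product demand systems. \emph{Review of Economic Studies} 71.
\item Bickel, P. and Y. Ritov (1988). Estimating integrated squared density derivatives. \emph{Sankhy\=a A} 50.
\item Birg\'e, L. and P. Massart (1995). Estimation of integral functionals of a density. \emph{Annals of Statistics} 23.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.
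\item Doudchenko, N. and E. Drynkin (2020). Estimation of discrete choice models: A machine learning approach. arXiv preprint.
\item Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. \emph{Studia Mathematica} 256.
\item Freyberger, J. (2015). Asymptotic theory for differentiated products demand models with many markets. \emph{Journal of Econometrics} 185.
\item Gerber, P. and Y. Polyanskiy (2024). Likelihood-free hypothesis testing. \emph{IEEE Transactions on Information Theory} 70.
\item Grigorian, R. (2026). Uniformly consistent semi-nonparametric demand estimation with micro-data. arXiv:2607.21323.
\item Jia, Z. and Y. Polyanskiy (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.
\item Kennedy, E. (2022). Semiparametric doubly robust targeted double machine learning: A review. arXiv:2203.06469.
\item Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}.
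\item Kothari, P. and R. Livni (2018). Improper learning by refuting. \emph{ITCS}.
\item Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.
\item Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Mathematische Zeitschrift} 44.
\item Vadhan, S. (2017). On learning vs.\ refutation. \emph{COLT}.
\item Valiant, G. and P. Valiant (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC}.
\item Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory} 62.
\end{list}}

\appendix

\section{Proof of Theorem 1}\label{app:1}

Put $v=a(1-b)$, so that $g(1-g)\ge v$ for $g\in\cS$, and write $(n)_r=n!/(n-r)!$. All random functions in this appendix take finitely many values. For a random $G\in\cS$, let $P_G^n$ be the corresponding mixture of the laws $P_g^n$. Expectations under $P_g^n$ are denoted by $E_g$.

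\subsection{Reduction to one market}

\begin{lemma}\label{lem:red}
There is a function $\mu\ge0$ on $\mathbb R$, not depending on the design, with the following properties. First, $\mu(t)\ge ce^{-Ct}$ for $t>0$, and $\omega(x)=\int e^{-tx}\mu(t)\,dt$ is finite on $[0,1]$. Second, writing $\Omega(G)=E\int\omega(G(z))\,dF(z)$,
\[
\TV(P_{G_0}^N,P_{G_1}^N)\le\frac1{2M}\quad\Longrightarrow\quad\cE(M,N)\ge\frac18|\Omega(G_0)-\Omega(G_1)|.
\]
\end{lemma}

\begin{proof}
We drop the index $m$ and put $\Lambda=\sum_j\lambda_j$. The first entry of $E[\lambda^TX]$ is one, so $\lambda\ne0$ with positive probability. Hence there are a product $j$ and an event $B$ of positive probability, determined by $W$, on which either $\lambda_j>0$ and $\Lambda\ge0$ throughout, or $\lambda_j<0$ and $\Lambda\le0$ throughout. Changing the sign of $\alpha$ if needed, assume the former. Put $\bar\lambda=E[\lambda_j1_B]>0$ and $\bar\Lambda=E[\Lambda1_B]\ge0$.

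Let $\kappa=1-Jb$ and $y=1-(J-1)a$. For $x_0\in\{a,b\}$ define a DGP as follows. Draw $G$ independently of $(X,W)$. On $B$, set $s_j=(1-\kappa)x_0+\kappa G$. Set all other inside shares equal to $a$, including $s_j$ off $B$. All these functions belong to $\cS$. Let $\alpha(G,x_0)$ be the resulting coefficient.

Write $a'=(1-\kappa)a$ and $b'=(1-\kappa)b$. By \eqref{eq:alpha}, $\alpha(G,b)-\alpha(G,a)=\Omega(G)$ with
\[
\omega(x)=\bar\lambda\log\frac{b'+\kappa x}{a'+\kappa x}+\bar\Lambda\log\frac{y-a'-\kappa x}{y-b'-\kappa x}.
\]
This is finite on $[0,1]$ because $y-b'>\kappa$. The identity $\log(x_2/x_1)=\int_0^\infty(e^{-tx_1}-e^{-tx_2})\,dt/t$ gives the required representation, where for $t>0$
\[
\mu(t)=\bar\lambda\,\frac{e^{-ta'/\kappa}-e^{-tb'/\kappa}}t,\qquad
\mu(-t)=\bar\Lambda\,\frac{e^{-t(y-b')/\kappa}-e^{-t(y-a')/\kappa}}t.
\]
For one of the two values of $x_0$ we therefore have
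\[
|\alpha(G_0,x_0)-\alpha(G_1,x_0)|\ge\tfrac12|\Omega(G_0)-\Omega(G_1)|.
\]

On $B$, the choices can be simulated from a sample with law $P_G^N$. Consumer $i$ buys $j$ with probability $(1-\kappa)x_0+\kappa Y_i$, buys each other product with probability $a$, and otherwise takes the outside good. Off $B$, the data do not depend on $G$. The laws of the full data under the two DGPs are thus within $M\TV(P_{G_0}^N,P_{G_1}^N)\le1/2$ in total variation. Under one of them, any estimator misses by at least half the difference in $\alpha$ with probability at least $1/4$.
\end{proof}

\subsection{A concentrated prior}

\begin{lemma}\label{lem:prior}
Let $\beta\ge1$ and suppose that $D(\epsilon)\ge\beta n+1$. There is a finitely supported distribution $\pi$ on $\cS$ with the following properties. If $g\sim\pi$, $\bar g=E_\pi g$, and $\Delta=g-\bar g$, then $E_\pi\|\Delta\|^2\ge\epsilon^2/4$. Moreover, with $Q=\sum_g\pi_gP_g^n$, every bounded statistic $\psi$ of $n$ observations satisfies
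\begin{equation}\label{eq:sdpi}
E_\pi\exp(\beta E_g\psi)\le(E_Qe^\psi)^\beta.
\end{equation}
\end{lemma}

\begin{proof}
Take a finite $\epsilon$-separated set $\cP\subset\cS$ with $|\cP|\ge2^{\beta n+1}$. For a distribution $\pi'$ on $\cP$, let $\operatorname{Ent}(\pi')$ be its Shannon entropy, and let
\[
I(\pi')=\min_{Q'}\sum_g\pi'_g\KL(P_g^n\|Q')
\]
be the mutual information. The minimum is attained at $Q'=\sum_g\pi'_gP_g^n$. Taking $Q'=P_{1/2}^n$ shows that $I(\pi')\le n\log2$. Let $\pi$ maximize the continuous function $\Psi=\operatorname{Ent}-\beta I$. Comparison with the uniform distribution gives $\Psi(\pi)\ge\log2$.

Put $\Phi(Q')=\sum_{g\in\cP}\exp(-\beta\KL(P_g^n\|Q'))$. By the Gibbs variational formula,
\[
\log\Phi(Q')=\max_{\pi'}\Big[\operatorname{Ent}(\pi')-\beta\sum_g\pi'_g\KL(P_g^n\|Q')\Big]\le\Psi(\pi).
\]
For $Q'=Q$ and $\pi'=\pi$ the bracket equals $\Psi(\pi)$. Hence $Q$ maximizes $\Phi$, and $\pi$ is the unique maximizer in the Gibbs formula at $Q$:
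\[
\pi_g=\frac{\exp(-\beta\KL(P_g^n\|Q))}{\Phi(Q)}\le e^{-\Psi(\pi)}\le\frac12.
\]
Two independent draws $g,g'$ therefore differ with probability at least $1/2$, and $E\|\Delta\|^2=\frac12E\|g-g'\|^2\ge\epsilon^2/4$.

Finally, take $dQ'=e^\psi dQ/E_Qe^\psi$. Then $\KL(P_g^n\|Q')=\KL(P_g^n\|Q)-E_g\psi+\log E_Qe^\psi$, and the inequality $\Phi(Q')\le\Phi(Q)$ is \eqref{eq:sdpi}.
\end{proof}

\subsection{Polynomials}

A \emph{polynomial} of degree at most $n$ is a map $f(g)=\sum_{r=0}^n\langle T_r,g^{\otimes r}\rangle$, where $T_r$ is a bounded symmetric measurable function on $\mathcal Z^r$. Its derivatives $\nabla^rf(g)$ are the symmetric functions on $\mathcal Z^r$ given by
\[
f(g+u)=\sum_r\frac1{r!}\langle\nabla^rf(g),u^{\otimes r}\rangle.
\]
In a \emph{vector polynomial} each $T_r$ has one additional argument $z$, so that $f(g)\in L^2(F)$. Norms then include integration over $z$.

\begin{lemma}\label{lem:test}
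Let $\psi$ be a statistic of $N$ observations with $|\psi|\le1$. Then $\phi(g)=E_g\psi$ is a polynomial of degree at most $N$, and $\|\nabla^r\phi(g)\|^2\le r!\,(N/v)^r$ for all $g\in\cS$ and $r\ge1$.
\end{lemma}

\begin{proof}
The likelihood of each observation is affine in $g$, which gives the first claim. We may assume that $\psi$ is symmetric and $r\le N$. Put $e_i=(Y_i-g(Z_i))/[g(1-g)](Z_i)$. Since $\phi(g+u)=E_g[\psi\prod_i(1+u(Z_i)e_i)]$, we have $\nabla^r\phi(g)=(N)_r\,\chi$, where $\chi=E_g[\psi e_1\cdots e_r\mid Z_1,\dots,Z_r]$.

Let $S=\sum_{|I|=r}\chi(Z_I)\prod_{i\in I}e_i$. Then $E_g[\psi S]=\binom Nr\|\chi\|^2$. The terms of $S$ are orthogonal, so $E_gS^2\le\binom Nrv^{-r}\|\chi\|^2$. The Cauchy--Schwarz inequality gives $\binom Nr\|\chi\|^2\le v^{-r}$. Hence $\|\nabla^r\phi(g)\|^2\le r!\,(N)_rv^{-r}$.
\end{proof}

For the rest of this appendix, fix an integer $k\ge2$ and let constants depend on $k$. Suppose that $0<\epsilon\le1$ and $D(\epsilon)\ge4n+1$. Let $\pi$ be given by Lemma~\ref{lem:prior} with $\beta=2$ and $2n$ observations.

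\begin{lemma}\label{lem:poincare}
Every polynomial $f$ of degree at most $n$ satisfies
\[
\Var_\pi f(g)\le\sum_{r\ge1}\frac{E_\pi\|\nabla^rf(g)\|^2}{r!\,n^r}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:sdpi} to $t(\psi-E_Q\psi)$ and compare the terms of order $t^2$ as $t\to0$. This gives $\Var_\pi(E_g\psi)\le\frac12\Var_Q\psi$. By the law of total variance,
\begin{equation}\label{eq:var}
\Var_\pi(E_g\psi)\le E_\pi\Var_g\psi.
\end{equation}

Take the unbiased estimator of $f(g)$ from $2n$ observations,
\[
\psi=\sum_{r=0}^n\binom{2n}r^{-1}\sum_{|I|=r}T_r(Z_I)\prod_{i\in I}Y_i.
\]
Let $\rho_i$ be the signed measure that puts mass $Y_i$ at $Z_i$, minus $g\,dF$. Under $P_g^{2n}$ the $\rho_i$ are independent and have mean zero. Expanding $\psi$ in the $\rho_i$ gives its Hoeffding decomposition,
\[
\psi=f(g)+\sum_{r=1}^n\frac1{(2n)_r}\sum_{|I|=r}\int\nabla^rf(g)\,d\Big(\bigotimes_{i\in I}\rho_i\Big).
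\]
The integrals are mutually orthogonal. Each is an orthogonal projection of $\nabla^rf(g)(Z_I)\prod_{i\in I}Y_i$, so its second moment is at most $\|\nabla^rf(g)\|^2$. Thus $\Var_g\psi\le\sum_{r=1}^n\|\nabla^rf(g)\|^2/(r!\,(2n)_r)$. Now use $(2n)_r\ge n^r$ and \eqref{eq:var}.
\end{proof}

\begin{lemma}\label{lem:stein}
There are linear functionals $\ell_1,\dots,\ell_{k-1}$, not depending on $f$, such that every vector polynomial $f$ of degree at most $n$ satisfies
\[
\Big|E_\pi\langle\Delta,f(g)\rangle-\sum_{r=1}^{k-1}\ell_r(E_\pi\nabla^rf)\Big|^2\le2^{k-1}\sum_{r\ge k}\frac{E_\pi\|\nabla^rf\|^2}{(r-k+1)!\,n^r}.
\]
\end{lemma}

\begin{proof}
For a vector polynomial $f_0$ with kernels $T_r$, the expectation $E_\pi\nabla^rf_0$ equals $r!\,T_r$ plus linear terms in the kernels of higher order. Solving this triangular system downward, we find a unique $f_0$ of degree less than $k$ with $E_\pi\nabla^rf_0=E_\pi\nabla^rf$ for $0\le r<k$. Its degree is at most that of $f$. It depends linearly on these $k$ expectations, and $E_\pi f$ affects only its constant term. Since $E_\pi\Delta=0$, we can write
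\[
E_\pi\langle\Delta,f_0(g)\rangle=\sum_{r=1}^{k-1}\ell_r(E_\pi\nabla^rf).
\]

Put $a_r=n^{-r}E_\pi\|\nabla^r(f-f_0)\|^2$. For $r<k$, the derivative $\nabla^r(f-f_0)$ has mean zero. Apply Lemma~\ref{lem:poincare} to it for fixed values of its $r+1$ arguments, and integrate over them. This gives
\[
a_r\le\sum_{i\ge1}\frac{a_{r+i}}{i!},\qquad 0\le r<k.
\]
Start from $a_0$ and substitute repeatedly until all indices are at least $k$. There are $2^{k-1}$ increasing paths from $0$ to a given $r\ge k$ whose intermediate indices are below $k$. The last step of each has length at least $r-k+1$. Therefore $a_0\le2^{k-1}\sum_{r\ge k}a_r/(r-k+1)!$.

To finish, note that $\nabla^rf_0=0$ for $r\ge k$, and that $|E_\pi\langle\Delta,f-f_0\rangle|^2\le a_0$ because $\|\Delta\|\le1$.
\end{proof}

\subsection{Mixtures that cannot be distinguished}

Let $\tau_i(0)=2^{-i-1}$ for $i=1,\dots,k$, and define $w_1,\dots,w_k$ by
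\begin{equation}\label{eq:w}
\sum_{i=1}^kw_ix^{i-1}=\prod_{r=1}^{k-1}(x-2^{-r}).
\end{equation}
Setting $x=2^{-r}$ shows that $\sum_iw_i\tau_i(0)^r=0$ for $r=1,\dots,k-1$. The map $\tau\mapsto(\sum_i\tau_i^{r+1})_{r=1}^{k-1}$ has full rank at $\tau(0)$, because the coordinates of $\tau(0)$ are positive and distinct. Its level set through $\tau(0)$ is therefore locally a smooth curve. We parametrize a piece of it as $\tau(h)$, $0\le h\le h_0\le1$, with $\tau'(0)=w$, $\tau_i(h)>0$, and $\sum_i\tau_i(h)\le1/2$. The curve depends only on $k$, and along it
\begin{equation}\label{eq:tangent}
\sum_i\tau_i'(h)\,\tau_i(h)^r=0,\qquad r=1,\dots,k-1.
\end{equation}

Let $g_1,\dots,g_{2k}$ be independent draws from $\pi$, let $\Delta_i=g_i-\bar g$, and define
\[
G_{h,h'}=\bar g+\sum_{i=1}^k\tau_i(h)\Delta_i+\sum_{i=1}^k\tau_i(h')\Delta_{k+i}.
\]
This is a convex combination of $\bar g,g_1,\dots,g_{2k}$, so it belongs to $\cS$.

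\begin{lemma}\label{lem:tv}
If $n\ge2N/v$, then for all $h,h'\in[0,h_0]$
\[
\TV\big(P_{G_{0,h'}}^N,P_{G_{h,h'}}^N\big)\le C\sqrt N\,(N/n)^{k/2}.
\]
\end{lemma}

\begin{proof}
Take $\psi$ and $\phi$ as in Lemma~\ref{lem:test}, and write $G=G_{h,h'}$. Then
\[
\frac d{dh}E\phi(G)=\sum_{i=1}^k\tau_i'(h)\,E\langle\Delta_i,\nabla\phi(G)\rangle.
\]
Fix $i$ and condition on all draws except $g_i$. The map $f(g_i)=\nabla\phi(G)$ is a vector polynomial of degree less than $N$, with $\nabla^rf=\tau_i(h)^r\,\nabla^{r+1}\phi(G)$. Apply Lemma~\ref{lem:stein} and average over the finitely many values of the other draws. We obtain
\[
E\langle\Delta_i,\nabla\phi(G)\rangle=\sum_{r=1}^{k-1}\tau_i(h)^r\,\ell_r\big(E\nabla^{r+1}\phi(G)\big)+\mathrm{Rem}_i.
\]
By Lemma~\ref{lem:test} and $N/(vn)\le1/2$,
\[
\mathrm{Rem}_i^2\le2^{k-1}\frac Nv\sum_{r\ge k}(r+1)^k\Big(\frac N{vn}\Big)^r\le CN(N/n)^k.
\]
The numbers $\ell_r(E\nabla^{r+1}\phi(G))$ do not depend on $i$. By \eqref{eq:tangent}, their contribution to the derivative vanishes. Hence $|\frac d{dh}E\phi(G)|\le C\sqrt N(N/n)^{k/2}$. Integrate over $h$ and take the supremum over $\psi$.
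\end{proof}

\subsection{Separation of the coefficients}

\begin{lemma}\label{lem:gap}
There are $h\in(0,h_0]$ and $h'\in\{0,h\}$ with $|\Omega(G_{0,h'})-\Omega(G_{h,h'})|\ge e^{-C/\epsilon^2}$.
\end{lemma}

\begin{proof}
Let $K_z(t)=\log E_\pi e^{-t\Delta(z)}$, which is nonnegative by Jensen's inequality. Put $L_h(z,t)=\sum_{i=1}^kK_z(\tau_i(h)t)$. By independence, $Ee^{-tG_{h,h'}(z)}=e^{-t\bar g(z)}e^{L_h}e^{L_{h'}}$. Therefore
\begin{align}
&\Omega(G_{h,h})-\Omega(G_{0,h})-\Omega(G_{h,0})+\Omega(G_{0,0})\notag\\
&\qquad=\iint e^{-t\bar g(z)}\big(e^{L_h}-e^{L_0}\big)^2\mu(t)\,dt\,dF(z)\notag\\
&\qquad\ge c\int\!\!\int_0^\infty e^{-Ct}(L_h-L_0)^2\,dt\,dF(z).\label{eq:square}
\end{align}
It suffices to bound the last expression from below by $e^{-C/\epsilon^2}$.

Since $E\|\Delta\|^2\ge\epsilon^2/4$ and $|\Delta|\le1$, the set of $z$ with $\Var_\pi\Delta(z)\ge\epsilon^2/8$ has $F$-measure at least $\epsilon^2/8$. Fix such a $z$ and put $u=K_z'$. Then $u(0)=0$ and $|u|\le1$. The derivative $u'(t)\in[0,1]$ is the variance of $\Delta(z)$ under an exponential tilt of $\pi$. The range of $\Delta(z)$ has length at most one, so for $0\le t\le1$ the tilted weights are at least $e^{-1}$ times the original ones. It follows that $u(1)\ge\epsilon^2/(8e)$.

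Let $\tilde u(t)=\sum_iw_iu(2^{1-i}t)$. This function is bounded by $C$ and is $C$-Lipschitz, and
\[
\partial_hL_h(z,t)\big|_{h=0}=t\,\tilde u(t/4).
\]
We show that $\tilde u$ is not small everywhere on an interval of length $C/\epsilon^2$. On bounded functions on $(0,\infty)$, the operator $(\mathsf Df)(t)=f(2t)$ is an invertible isometry for the supremum norm. By \eqref{eq:w}, $\tilde u=\prod_{r=1}^{k-1}(\mathsf D^{-1}-2^{-r})u$. Inverting each factor by a geometric series gives
\[
u(1)=\sum_{l\ge0}b_l\,\tilde u(2^l),\qquad\text{where}\quad\sum_{l\ge0}b_lx^l=\prod_{r=1}^{k-1}\frac x{1-2^{-r}x}.
\]
The pole of this rational function nearest to the origin is $x=2$, and it is simple. Hence $|b_l|\le C2^{-l}$. For every integer $l_0\ge0$ we conclude that
\[
\frac{\epsilon^2}{8e}\le C\max_{l\le l_0}|\tilde u(2^l)|+C2^{-l_0}.
\]
Choose $l_0$ so that $2^{l_0}$ is within a factor of two of a sufficiently large multiple of $\epsilon^{-2}$. Then $|\tilde u(2^l)|\ge c\epsilon^2$ for some $l\le l_0$. By the Lipschitz property, there is an interval $I_z\subset[4,C/\epsilon^2]$ of length $c\epsilon^2$ on which $|t\,\tilde u(t/4)|\ge c\epsilon^2$.

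For $0\le t\le C/\epsilon^2$ we have $|\partial_h^2L_h|\le C\epsilon^{-4}$, since $|u|\le1$ and $|u'|\le1$. Take $h$ to be a sufficiently small multiple of $\epsilon^6$, the same for all $z$. Taylor's formula gives $|L_h-L_0|\ge c\epsilon^8$ on $I_z$. Thus \eqref{eq:square} is at least $c\epsilon^{20}e^{-C/\epsilon^2}$. Since $\epsilon\le1$, increasing $C$ absorbs the factor $c\epsilon^{20}$.
\end{proof}

\subsection{Completing the proof}

Choose $k\ge\max(2,2/\gamma)$ and put $n_*=\lceil C_1N(M^2N)^{1/k}\rceil$. If $C_1$ is large enough, then $n_*\ge2N/v$ and the bound in Lemma~\ref{lem:tv} with $n=n_*$ is at most $1/(2M)$. Lemmas~\ref{lem:red}, \ref{lem:tv}, and~\ref{lem:gap} give a constant $C_2$ such that, for $0<\epsilon\le1$,
\[
D(\epsilon)\ge4n_*+1\quad\Longrightarrow\quad\cE(M,N)\ge e^{-C_2/\epsilon^2}.
\]
Set $\epsilon^2=2C_2/\log(1/\eta)$. If $\epsilon>1$, then $D(\epsilon)=0$. Otherwise $e^{-C_2/\epsilon^2}=\sqrt\eta>\cE(M,N)$, so $D(\epsilon)<4n_*+1$. In both cases $D(\epsilon)\le CN(MN)^\gamma$, and Lemma~\ref{lem:std}(i) gives the theorem. \qed

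\section{Proof of Theorem 2}\label{app:2}

Let $k=2q$ and $\beta=C_1N^2M^{2/q}$, where $C_1$ is large. Constants may depend on $q$. Suppose that $D(\epsilon)\ge\beta+1$, and take $\pi$ from Lemma~\ref{lem:prior} with one observation, so that $Q=P_{\bar g}^1$. For bounded $u$, apply \eqref{eq:sdpi} to $\psi=t\,u(Z)(Y-\bar g(Z))/\beta$. Hoeffding's lemma gives
\[
E_\pi e^{t\langle\Delta,u\rangle}\le\exp\big(t^2\|u\|_\infty^2/(8\beta)\big).
\]
Let $\Delta'$ be an independent copy of $\Delta$ and put $O=\langle\Delta,\Delta'/(\bar g(1-\bar g))\rangle$. Conditioning on $\Delta'$ shows that $O$ is sub-Gaussian, with $E|O|^r\le(Cr/\beta)^{r/2}$.

Let $\tau_0$ and $\tau_1$ be independent of $\Delta$. They take the value $i/k$ with probability $2^{1-k}\binom ki$, for even and for odd $i\in\{0,\dots,k\}$ respectively. Their moments of order less than $k$ coincide. Put $G_l=\bar g+\tau_l\Delta\in\cS$ for $l=0,1$. With $e_i$ defined at $\bar g$ as in Lemma~\ref{lem:test},
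\[
\frac{dP_{G_l}^N}{dP_{\bar g}^N}=\sum_{I\subset\{1,\dots,N\}}E[\tau_l^{|I|}]\;E_\pi\prod_{i\in I}\Delta(Z_i)e_i.
\]
The functions $E_\pi\prod_{i\in I}\Delta(Z_i)e_i$ are orthogonal under $P_{\bar g}^N$ and have second moments $EO^{|I|}$. Using $\binom Nr\le(eN/r)^r$, we get for large $C_1$
\[
4\TV(P_{G_0}^N,P_{G_1}^N)^2\le\sum_{r\ge k}\binom NrE|O|^r\le\sum_{r\ge k}\Big(\frac{CN^2}\beta\Big)^{r/2}\le M^{-2}.
\]

Since $k$ is even, $\omega^{(k)}(x)=\int t^ke^{-tx}\mu(t)\,dt\ge c$ on $[a,b]$. By Jensen's inequality, the function $\tau\mapsto\Omega(\bar g+\tau\Delta)$ has $k$th derivative at least $cE\int\Delta^k\,dF\ge c(\epsilon/2)^k$ on $[0,1]$. The quantity $\Omega(G_0)-\Omega(G_1)$ is $2^{1-k}$ times its $k$th finite difference with step $1/k$, so it is at least $c\epsilon^k$. Lemma~\ref{lem:red} gives $\cE(M,N)\ge c\epsilon^{2q}$.

If $\epsilon^2$ is a sufficiently large multiple of $\eta^{1/q}$, this contradicts $\cE(M,N)\le\eta$. For such $\epsilon$ we must have $D(\epsilon)<\beta+1$, and Lemma~\ref{lem:std}(i) gives the theorem. \qed

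\section{Proof of Theorem 3}\label{app:3}

Both parts use the same estimator. Fix a market and a good $j\in\{0,\dots,J\}$, and put $x=2s_j-1$. Then $|x|\le\rho$, where $\rho=1-2\min(a,1-Jb)\in(0,1)$, and
\[
\int\log s_j\,dF=-\log2+\sum_{r\ge1}\frac{(-1)^{r-1}}r\int x^r\,dF.
\]
Let $\varphi$ be a vector of orthonormal functions in $L^2(F)$, and let $\Pi$ be the projection on their span. Split the consumers into $K$ groups of size $N_0=\lfloor N/K\rfloor$. Let $\hat\vartheta_l$ be the average of $(2\cdot1\{d_i=j\}-1)\varphi(Z_i)$ in group $l$. For $r\le K$ put
\[
\hat m_r=\int\prod_{l=1}^r\hat\vartheta_l^T\varphi(z)\,dF(z).
\]

Conditional on the market, $E\hat m_r=\int(\Pi x)^r\,dF$. Also $E\hat\vartheta_l\hat\vartheta_l^T\preceq\vartheta\vartheta^T+I/N_0$, where $\vartheta=\int x\varphi\,dF$. Tensor powers preserve the order of positive semidefinite matrices. Hence, for independent $Z,Z'\sim F$,
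\begin{equation}\label{eq:mom}
E\hat m_r^2\le E\Big[\Pi x(Z)\,\Pi x(Z')+\frac{\varphi(Z)^T\varphi(Z')}{N_0}\Big]^r.
\end{equation}
Estimate $\int\log s_j\,dF$ by $-\log2+\sum_{r\le K}(-1)^{r-1}\hat m_r/r$, and insert these estimates in the sample analog of \eqref{eq:alpha}. If their conditional biases are at most $B_1$ and their conditional second moments are at most $B_2^2$, then
\begin{equation}\label{eq:bv}
\cE(M,N)\le C(B_1+B_2M^{-1/2}).
\end{equation}

\emph{Part (i).} Let $\varphi$ consist of the cell indicators multiplied by $\sqrt p$, so that $\Pi x=x$. Then $B_1\le C\rho^K$, and \eqref{eq:mom} is at most $(\rho^2+p/N_0)^r$. If $K$ is a large multiple of $\log M$ and $p\le cN/\log M$, then $B_1\le CM^{-1/2}$ and $B_2\le C$. If instead $p\le N^{1+o(1)}$ and $K$ is fixed, then $B_2\le N^{o(1)}$. In that case $\limsup\cE(M,N)\le C\rho^K$ for every $K$, so $\cE(M,N)\to0$.

For prediction, draw the values on the cells independently and uniformly from $\{a,b\}$. With $n\le p$ observations, each cell is empty with probability at least $1/4$. The Bayes risk is therefore at least $(b-a)^2/16$.

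\emph{Part (ii).} Let $F$ be uniform on $\{-1,1\}^p$ and let $\varphi(z)=(1,z)$. Put $\epsilon^2=c_1/\log(1/\eta)$, where $c_1$ is small, and
\[
\cS=\Big\{g:\mathcal Z\to[a,b]\ :\ \big\|g-\textstyle\int g\,dF\big\|\le\epsilon,\ \ \|g-\Pi g\|\le\eta\Big\}.
\]
This design is admissible. Take $K=\lceil\log\eta/\log\rho\rceil$ and $\rho_1=(1+\rho)/2$.

For every good, $\|x-\Pi x\|\le2J\eta$, and the slope vector of $\Pi x$ has length at most $2J\epsilon$. Khintchine's inequality states that $\|\zeta^TZ\|_{L^r}\le\sqrt r\,|\zeta|$ for $r\ge1$. For small $c_1$ it gives
\[
\|\Pi x\|_{L^{2K}}\le\rho+2J\epsilon\sqrt{2K}\le\rho_1,\qquad\|\varphi(Z)^T\varphi(Z')\|_{L^K}\le1+\sqrt{Kp}.
\]
By Minkowski's inequality and the bound on $p$, \eqref{eq:mom} is at most $(\rho_1^2+(1+\sqrt{Kp})/N_0)^r\le\rho_1^r$. Thus $B_2\le C$. By the Cauchy--Schwarz inequality, for $r\le K$,
\[
\int|x^r-(\Pi x)^r|\,dF\le r\,\|x-\Pi x\|\,\big\||x|^{r-1}+|\Pi x|^{r-1}\big\|\le4Jr\eta\rho_1^{r-1}.
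\]
Hence $B_1\le C(\eta+\rho^K)\le C\eta$, and \eqref{eq:bv} gives the bound on $\cE(M,N)$.

For prediction, take $\zeta\in\{\pm\epsilon/\sqrt p\}^p$. Let $g_\zeta$ be the truncation to $[a,b]$ of $f_\zeta(z)=(a+b)/2+\zeta^Tz$. Integrating Hoeffding's tail bound gives, for small $c_1$,
\[
\|g_\zeta-f_\zeta\|^2\le4\epsilon^2e^{-(b-a)^2/(8\epsilon^2)}\le\min(\eta^2,\epsilon^2/4).
\]
Truncation is a contraction, so $g_\zeta\in\cS$. By symmetry, $\int g_\zeta(z)z_u\,dF=\sigma\zeta_u$ for a number $\sigma$ that depends on neither $u$ nor $\zeta$. The last display implies $\sigma\ge1/2$.

If $\zeta$ and $\zeta'$ differ in one coordinate and $n\le p$, then
\[
\KL(P_{g_\zeta}^n\|P_{g_{\zeta'}}^n)\le\frac{4n\epsilon^2}{pv}\le\frac12
\]
for small $c_1$. Under the uniform prior on $\zeta$, any guess of the sign of $\zeta_u$ is therefore wrong with probability at least $1/4$. Bessel's inequality gives $\|\hat g-g_\zeta\|^2\ge\sum_u(\int\hat gz_u\,dF-\sigma\zeta_u)^2$, and each term has expectation at least $\epsilon^2/(16p)$. Hence $R(n)\ge\epsilon^2/16$. \qed

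\end{document}
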